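# Understanding DeltaFormer from the Perspective of Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaFormer adds the delta rule to softmax attention, so the value stored by each token depends on all values stored before it. We ask *how many ordinary attention layers one such layer is worth*. Reading the softmax delta rule as a random walk into the past, we answer along two dimensions.

**Memory Error**: Each of $T$ tokens stores $O(\log T)$ sampled walks, arranged as a skip list. We prove that recall through these walks leaves a residual of white noise, and that repeating the recall shrinks this noise geometrically. This holds for all keys and all temperatures.

**Model Depth**: A causal Transformer with random position embeddings and no padding can therefore reproduce a softmax DeltaFormer head of dimension $d$ to error $1/\mathrm{poly}(T)$. It needs $O(\log^2T)$ layers at width $d\cdot\mathrm{polylog}\,T$, or $O(\log T)$ layers at width $dT^\delta$ for any fixed $\delta>0$. For small $\delta$, the latter depth is optimal under the one-versus-two-cycle conjecture. The same method evaluates the head with $O(T^2d)$ work in $O(\log T)$ rounds, where chunking takes $\Omega(\sqrt{T/d})$.

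## 1 Introduction

Zhong et al. [1] obtain DeltaFormer by combining kernel retrieval with the delta-rule update. They prove that it tracks exchanges of elements when given a suitable kernel, and they observe that one layer outperforms several Transformer layers on a reachability task. The price is a triangular linear system with one unknown per token.

These results concern what a shallow Transformer misses. We study how much depth recovers all of it. Two special cases are understood. One-hot attention turns the layer into pointer chasing, which takes logarithmically many Transformer layers [2]. A memory of fixed dimension can be evaluated by a parallel scan [3, 4]. Softmax fits neither case: its features are infinite-dimensional, and squaring its attention matrix explicitly makes each token store $T$ numbers.

**Memory Error.** Sampling makes the attention matrix sparse, but its errors travel along dependency chains of length up to $T$. This raises our first question:

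- *Can a token summarize its past with a few samples, without knowing how later tokens will use them?*

We show that $O(\log T)$ samples per token suffice for a geometrically convergent iteration.

**Model Depth.** We then use this iteration to answer two more questions:

- *Can a narrow, shallow, causal Transformer reproduce every softmax DeltaFormer head?*
- *Can the head be evaluated in few parallel rounds at the arithmetic cost of attention?*

Both answers are yes, for gates of magnitude at most one and with randomization. The first also extends to the unnormalized exponential kernel when the total path weight is polynomially bounded.

Our ingredients have precedents. Monte Carlo correction of a residual is due to Halton [5]. Qian and Sapatnekar [6] build preconditioners from walks that stop at previously processed vertices. Random heights come from skip lists [7], and variances are telescoped along a walk in reinforcement learning [8]. Parallel solvers with nearly linear work exist for symmetric diagonally dominant systems [9], including one that samples walks to a set of terminals [10]. Cohen et al. [11] solve asymmetric diagonally dominant systems in nearly linear time. Their method rescales the whole graph and preserves column sums, so the treatment of a token would depend on later tokens, which a causal mask forbids. In sequence modeling, Fagnou et al. [12] use a related matrix inverse, and the recent inversion methods of Sobczyk et al. [13] work chunk by chunk with dense products. The new step here is Theorem 1, a convergence guarantee for logarithmically many samples drawn from the past alone.

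## 2 Random-Walk Memory

*What must be simulated?* With softmax for both kernels, a DeltaFormer head computes
$$
u_t=\alpha_tv_t-\beta_t\sum_{i<t}\frac{\exp(w_t^\top k_i)}{\sum_{j<t}\exp(w_t^\top k_j)}\,u_i,
\qquad
o_t=\sum_{i\le t}\frac{\exp(q_t^\top k_i)}{\sum_{j\le t}\exp(q_t^\top k_j)}\,u_i, \tag{1}
$$
where the vectors lie in $\mathbb R^d$. We assume $|\beta_t|\le1$. This includes the chunk-wise implementation in [1], which has $w_t=k_t$ and $\alpha_t=\beta_t=1$.

The $d$ value coordinates do not interact, so we treat one at a time. The recurrence becomes
$$
u=b+Bu,\qquad B\text{ strictly lower triangular},\qquad \|B\|_\infty\le1, \tag{2}
$$
with $u,b\in\mathbb R^T$. Here $\|B\|_\infty$ is the largest absolute row sum. The Neumann series has at most $T$ nonzero terms, so $\|(I-B)^{-1}\|_\infty\le T$.

*Where is the random walk?* Add a sink $0$, and set $P_{ti}=|B_{ti}|$ and $P_{t0}=1-\sum_i|B_{ti}|$. The $P$-walk moves strictly backward until it reaches the sink.

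For a path $p=(x_0>\dots>x_n)$, let $P(p)$ be its probability and $e(p)=x_n$ its end. Let $g(p)$ be the product of the signs of $B$ along it, counting an edge into the sink as $+1$. Given $r\in\mathbb R^T$, put
$$
z(p)=\sum_{j<n}g(x_0,\dots,x_j)\,r_{x_j}.
$$
We call $(e,g,z)$ the *summary* of the path. Concatenating paths combines their summaries by
$$
(e,g,z)\circ(e',g',z')=(e',\;gg',\;z+gz'). \tag{3}
$$

### 2.1 Memory Error

*Which walks should a token remember?* Let $\ell=\lceil\log_2T\rceil+1$, and let $m$ be the number of samples per token.

**Heights.** Give each token an independent height $h(t)\in\{0,\dots,\ell-1\}$, with $\Pr[h(t)\ge j]=2^{-j}$ for $j<\ell$. Give the sink height $\ell$.

**Write.** Each token stores $m$ paths, called its *shortcuts*. They are defined by induction on the token.

- A *shortcut walk* $W(a,j)$ starts as the one-vertex path $(a)$. While its end has height below $j$, it appends a uniformly chosen shortcut of that end.
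- A *trial of $t$ at level $j$* draws $a$ from row $t$ of $P$ and follows the edge $(t,a)$ by $W(a,j)$.
- The shortcuts of $t$ are $m$ trials at level $h(t)$, each made with fresh random choices.

A shortcut thus runs to the first vertex at least as high as its owner. Only its summary is kept.

**Recall.** Set $f_0=0$ and
$$
f_t=\frac1m\sum_{p\text{ a shortcut of }t}Y(p),\qquad Y(p)=z(p)+g(p)f_{e(p)}. \tag{4}
$$

The vector $f$ estimates $(I-B)^{-1}r$. Its residual $Rr=r-(I-B)f$ is a random linear function of $r$. To measure it, let
$$
\pi_t=\sum_{a=1}^T\Pr[\text{the $P$-walk from $a$ visits }t]\in[1,T],\qquad \|r\|_\pi^2=\sum_t\pi_tr_t^2.
$$
These weights depend on later tokens, but they appear only in the analysis.

Call a random vector *white* if its coordinates have mean zero and are uncorrelated. Theorem 1 (Appendix A) shows that $Rr$ is white for every fixed $r$. If $r$ is itself white and independent of the memory, and $m\ge2\ell$, then
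$$
\boxed{\ \mathbb E\|Rr\|_\pi^2\le\frac{2\ell}{m}\,\mathbb E\|r\|_\pi^2.\ }
$$
Our solver computes the exact residual, adds the recalled vector $f$ to its current estimate, and repeats with a fresh memory.

#### 2.1.1 Vignette 1: Why Do So Few Samples Suffice?

The proof uses the causal order three times. First, the error of token $t$ has mean zero given the past, which makes the residual white. Second, the route to a token is independent of the value recalled there, because the route uses only the samples of later tokens. Third, a walk that has passed a token never returns to it. The last two facts make the second moments telescope, so each of the $\ell$ levels contributes only about $1/m$.

### 2.2 Model Depth

*Why is this memory shallow?* Heights never decrease from one shortcut to the next, and below the top level they increase with probability one half. Writing and recall therefore take $O(\log T)$ rounds of lookups (Theorem 2, Appendix B). An attention head can perform a lookup, compute a residual, or supply the probability needed to draw one bit of a sample. For $16\ell\le m\le T$ and error $T^{-c}$ with $c$ fixed, Theorem 3 (Appendix C) gives a causal Transformer with
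$$
\boxed{\ \text{width }O\big(m^2(d+\log T)\big),\qquad\text{depth }O\!\left(\frac{\log^2T}{\log(m/\ell)}\right).\ }
$$

**Table 1.** Simulating the head (1) to error $T^{-c}$.

| Method | Depth | Width |
|---|---|---|
| Iterating $u\leftarrow b+Bu$ | $O(T)$ | $O(d)$ |
| Squaring $B$ explicitly | $O(\log T)$ | at least $T$ |
| Averaging independent walks | $O(\log T)$ | $\Omega(T^{2c})$ |
| Shortcuts, $m=16\ell$ | $O(\log^2T)$ | $O((d+\log T)\log^2T)$ |
| Shortcuts, $m=16\ell^2$ | $O(\log^2T/\log\log T)$ | $O((d+\log T)\log^4T)$ |
| Shortcuts, $m=\lceil T^{\delta/3}\rceil$ | $O(\log T)$ | $O(dT^\delta)$ |

#### 2.2.1 Vignette 2: How Parallel Is DeltaFormer?

With chunks of length $C$, the algorithm of [1] takes $T/C$ rounds and $O(T^2d+TC^2)$ work. Holding the work to $O(T^2d)$ leaves $\Omega(\sqrt{T/d})$ rounds.

One iteration of our solver costs an attention pass and $O(mTd\log T)$ further operations. With $m=\lceil\sqrt T\rceil$, a constant number of iterations gives error $T^{-c}\|b\|_\infty$ with high probability. Count an attention pass as one round, as in [1]. Then *the head can be evaluated with $O(T^2d)$ work in $O(\log T)$ rounds, only $O(1)$ of which are dense.*

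The transposed solve needed for training has the same cost. For fixed random choices the solver is a linear map. Theorem 2, applied to the $T$ basis vectors, shows that this map is entrywise close to $(I-B)^{-1}$. Its transpose runs the same steps backward, with scatter-adds in place of lookups.

#### 2.2.2 Vignette 3: What If the Normalization Is Removed?

The rows of $|B|$ may then sum to more than one. Suppose that the total path weight $\|(I-|B|)^{-1}\|_\infty$ is still polynomial in $T$. A diagonal rescaling then restores (2), and the solver can find this rescaling itself by the continuation method of [14]. Theorem 5 (Appendix E) shows that this multiplies the depth by $O(\log^2T)$.

## 3 Tasks

We report no experiments. We instead work out two tasks related to those tested in [1].

### 3.1 Following Pointers

**Logarithmic Depth Is Conditionally Necessary.** A head with $d=2$ follows a chain of pointers to its root, and so can distinguish one cycle from two. Adapting the reduction of [2], Theorem 4 (Appendix D) gives a conditional lower bound of $\Omega(\log T)$ layers at width $O(T^{1/5})$. This matches the last row of Table 1.

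### 3.2 Counting Paths in Directed Acyclic Graphs

**Few Paths Can Be Counted at Polylogarithmic Size.** The reachability experiment in [1] uses forests. Consider instead a graph in topological order in which token $t$ names up to two parents $a_t,a_t'$, with $0$ marking a missing parent. Assume there are only polynomially many paths between any two vertices.

In dimension five we can arrange $w_t^\top k_i=-T(i-a_t)^2(i-a_t')^2$. With the unnormalized kernel and $\beta_t=-1$, the matrix $B$ is within $\exp(-T)$ of the adjacency matrix in every entry. For $b=(1,0,\dots,0)$, the value $u_t$ is the number of paths from $1$ to $t$, up to $o(1)$. By Theorem 5, a causal Transformer of polylogarithmic width and depth recovers all these counts with high probability.

## 4 Conclusion

At small polynomial width, one softmax DeltaFormer layer is worth $O(\log T)$ Transformer layers, and conditionally no fewer. At polylogarithmic width it is worth polylogarithmically many. Three questions remain open.

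**The Last Logarithm**: At polylogarithmic width our bounds are $O(\log^2T/\log\log T)$ and, conditionally, $\Omega(\log T)$. Which is right?

**Randomness**: Our guarantee holds with high probability for each input. Does one deterministic Transformer of similar size work for all inputs?

**Cancellation**: The linear and rounding kernels of [1] can be stable even when their absolute path weight is exponential. Our method does not cover that case. Is it harder to simulate?

## References

[1] S. Zhong, M. Xu, T. Ao, G. Shi. Understanding Transformer from the perspective of associative memory. arXiv:2505.19488, 2025.

[2] C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML 2024. arXiv:2402.09268.

[3] B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR 2023.

[4] W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? ICML 2026. arXiv:2603.03612.

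[5] J. H. Halton. Sequential Monte Carlo. Proc. Cambridge Philos. Soc. 58, 1962.

[6] H. Qian, S. Sapatnekar. Stochastic preconditioning for diagonally dominant matrices. SIAM J. Sci. Comput. 30, 2008.

[7] W. Pugh. Skip lists: a probabilistic alternative to balanced trees. Commun. ACM 33, 1990.

[8] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning 91, 2013.

[9] R. Peng, D. Spielman. An efficient parallel solver for SDD linear systems. STOC 2014.

[10] S. Sachdeva, Y. Zhao. A simple and efficient parallel Laplacian solver. arXiv:2304.14345, 2023.

[11] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018.

[12] E. Fagnou, P. Caillon, B. Delattre, A. Allauzen. Chain and causal attention for efficient entity tracking. EMNLP 2024.

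[13] A. Sobczyk et al. Fast and stable triangular inversion for delta-rule linear Transformers. arXiv:2605.21325, 2026.

[14] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. SODA 2019.

# Appendix

## A Residual of the Random-Walk Memory

Write $\delta_s$ for the $s$-th basis vector, and put $\theta=2\ell/m$.

> **Theorem 1 (White Residual).** Let $B$ satisfy (2), let $m\ge2\ell$, and fix any token heights in $\{0,\dots,\ell-1\}$.
>
> 1. For every fixed $r$, the vector $Rr$ is white.
> 2. For every token $s$, we have $\mathbb E\|R\delta_s\|_\pi^2\le\theta\pi_s$.

The boxed inequality of Section 2.1 follows by expanding a white $r$ in the basis, since the cross terms vanish.

### A.1 Proof of Theorem 1

Let $\mathcal F_t$ be generated by the random choices made for the shortcuts of tokens $1,\dots,t$, with $\mathcal F_0$ trivial. Then $f_t$ is $\mathcal F_t$-measurable. We first determine the law of a path given the memory at its end.

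> **Lemma 1.** The walk $W(a,j)$ ends at its first vertex of height at least $j$. For every such path $p$ from $a$,
> $$\Pr[W(a,j)=p\mid\mathcal F_{e(p)}]=P(p).$$
> The same holds for a trial of $t$ at level $j$, which ends at its first vertex after $t$ of height at least $j$.

#### A.1.1 Proof of Lemma 1

We use induction on the starting vertex. The claim for trials of $t$ follows from the claim for walks from vertices $a<t$, because the first edge is drawn independently.

Now consider a walk from $a$. There is nothing to prove if $h(a)\ge j$. Otherwise, the interior of each appended shortcut is lower than that shortcut's owner, so the walk never passes a vertex of height at least $j$.

Given $p$, let $y$ be its first vertex after $a$ with $h(y)\ge h(a)$, and split $p=p'p''$ at $y$. Conditional on all stored shortcuts, the walk equals $p$ with probability $\nu\omega$. Here $\nu$ is the fraction of the shortcuts of $a$ that equal $p'$, and $\omega$ is the conditional probability that $W(y,j)=p''$.

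The variable $\omega$ is $\mathcal F_y$-measurable. The claim for trials of $a$ gives $\mathbb E[\nu\mid\mathcal F_y]=P(p')$. The claim for walks from $y$ gives $\mathbb E[\omega\mid\mathcal F_{e(p)}]=P(p'')$. Since $\mathcal F_{e(p)}\subseteq\mathcal F_y$, the tower property gives $P(p')P(p'')=P(p)$. ∎

#### A.1.2 Completing the Proof

**Whiteness.** By (3), $Y(pp')=z(p)+g(p)Y(p')$. By (4), the average of $Y(p')$ over the shortcuts of $e(p)$ is $f_{e(p)}$. Appending a random shortcut therefore preserves the conditional mean of $Y$.

Let $Y_{t,j}$ be the value of $Y$ on a trial of $t$ at level $j$. Its conditional mean is that of its first edge:
$$
\mathbb E[Y_{t,j}\mid\mathcal F_{t-1}]=\mu_t:=r_t+(Bf)_t. \tag{5}
$$
Thus $(Rr)_t=\mu_t-f_t$ is a martingale difference sequence. This proves part 1.

**The second moment of a trial.** Take $r=\delta_s$. Then $f_x=0$ for $x<s$. If $s$ occurs on $p$ before its end, then $|z(p)|=1$ and $f_{e(p)}=0$. Otherwise $z(p)=0$. In both cases,
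$$
Y(p)^2=\mathbf 1[s\text{ occurs on $p$ before its end}]+f_{e(p)}^2.
$$

Fix $j$, and let $V_j$ be the set of tokens of height at least $j$. For $t\in V_j$, stop the $P$-walk from $t$ at its next vertex in $V_j\cup\{0\}$. Let $Q_{tx}$ be the probability that it stops at $x$, and let $\rho_t$ be the probability that $s$ occurs before its end. Since $f_x$ is $\mathcal F_x$-measurable, Lemma 1 gives
$$
\mathbb EY_{t,j}^2=\rho_t+\sum_{x\in V_j}Q_{tx}\,\mathbb Ef_x^2. \tag{6}
$$

**Summing over a level.** We claim that
$$
\sum_{t\in V_j}\pi_t\rho_t\le\pi_s,\qquad \sum_{t\in V_j}\pi_tQ_{tx}\le\pi_x\quad(x\in V_j).
$$
Consider the $P$-walk from any start $a$. By the Markov property, $\Pr[\text{visit }t]\,\rho_t$ is the probability that the walk visits $s$ and that $t$ is its last vertex in $V_j$ up to and including $s$. These events are disjoint for different $t$. Summing over $t$ and $a$ gives the first inequality. The second follows in the same way, using the last vertex in $V_j$ strictly before $x$.

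Combining these inequalities with (6) yields
$$
\sum_{t\in V_j}\pi_t\big(\mathbb EY_{t,j}^2-\mathbb Ef_t^2\big)\le\pi_s. \tag{7}
$$

**Summing over all levels.** Put $\sigma_t^2=\mathbb E(f_t-\mu_t)^2$. By (5),
$$
\mathbb EY_{t,j}^2-\mathbb Ef_t^2=\mathbb E\operatorname{Var}(Y_{t,j}\mid\mathcal F_{t-1})-\sigma_t^2.
$$
This is always at least $-\sigma_t^2$. When $h(t)=j$ it equals $(m-1)\sigma_t^2$, because $f_t$ then averages $m$ conditionally independent copies of $Y_{t,j}$.

Let $N_j=\sum_{t\in V_j}\pi_t\sigma_t^2$. Inequality (7) gives $(m-1)(N_j-N_{j+1})-N_{j+1}\le\pi_s$, or equivalently
$$
N_j+\pi_s\le\frac m{m-1}\,(N_{j+1}+\pi_s).
$$
Since $N_\ell=0$ and $(1-1/m)^\ell\ge1-\ell/m\ge1/2$, we conclude that
$$
\mathbb E\|R\delta_s\|_\pi^2=N_0\le\big((1-1/m)^{-\ell}-1\big)\pi_s\le\theta\pi_s.\qquad∎
$$

## B Parallel Evaluation

An *attention pass* multiplies a vector by $B$ and draws $m$ independent samples from each row of $P$. In a *lookup round*, each token reads $O(m)$ items held by earlier tokens.

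> **Theorem 2 (Causal Solver).** Let $B$ satisfy (2), and let $16\ell\le m\le T$. With $J$ attention passes and $O(J\log T)$ lookup rounds, one can compute $u^{(J)}$ such that
> $$\mathbb E\|u^{(J)}-u\|_\infty^2\le2T^5(8\ell/m)^J\,\|b\|_\infty^2.$$

### B.1 Proof of Theorem 2

We first show that one recall can be approximated in few rounds.

> **Lemma 2.** Given $r$ and the sampled first edges, $O(\log T)$ lookup rounds compute a vector $\hat f$ with $(\mathbb E\|\hat f-f\|_\infty^2)^{1/2}\le T^{-4}\|r\|_\infty$. The expectation is over the heights and all sampling.

#### B.1.1 Proof of Lemma 2

Let $D=C\ell$ for a large absolute constant $C$.

**The procedure.** Each token has $m$ slots. A slot holds a path summary, the height of the path's end, and its own list of independent uniform indices in $\{1,\dots,m\}$. It starts with its first edge. It is *finished* when its end is at least as high as its owner.

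In each of $D$ rounds, an unfinished slot uses its first unused index to read a slot of the token at its end. If that slot is finished, it appends the summary by (3) and discards the index. Otherwise it waits and keeps the index. Waiting changes no random choice, so finished slots hold exactly the shortcuts of Section 2.1.

Next, start from the zero vector and apply (4) at all tokens simultaneously $D$ times, using the current slots. Call the result $\hat f$.

Every slot of $t$, finished or not, has $|z(p)|\le(t-e(p))\|r\|_\infty$. By induction,
$$
|f_t|,\ |\hat f_t|\le t\|r\|_\infty. \tag{8}
$$

**Records.** On a path, call $y$ a *record from $x$* if $y$ is $x$ or follows $x$, and no vertex from $x$ to $y$ is higher than $y$. We do not count the sink.

On a fixed path the heights are independent. While the running maximum is below $\ell-1$, each new record raises it with probability $1/2$, independently of the past. Having more than $n$ records of height below $\ell-1$ thus requires fewer than $\ell$ successes in $n$ fair trials. Markov's inequality applied to $2^{-\text{successes}}$ bounds this probability by $2^\ell(3/4)^n$. More than $n$ tokens have height $\ell-1$ with probability at most $\binom Tn T^{-n}\le1/n!$. Hence
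$$
\Pr[\text{more than $2n$ records from }x]\le2^\ell(3/4)^n+1/n!. \tag{9}
$$
By Lemma 1, each shortcut and each walk $W(t,\ell)$ is distributed as an initial segment of a $P$-walk that is independent of the heights. So (9) applies to them.

**Writing time.** Let $\tau(p)$ be the round in which a shortcut $p$ of token $t$ would finish without the cutoff $D$. Let $\operatorname{rec}(p)$ be the largest number of interior records from an interior vertex of $p$, or $0$ if $p$ has no interior. We claim that
$$
\tau(p)\le h(t)+\operatorname{rec}(p).
$$

Write $p$ as an edge followed by shortcuts $p_1,\dots,p_n$, owned by $y_1,\dots,y_n$. If $n=0$, then $\tau(p)=0$. Otherwise, each piece is appended one round after it is finished and the previous piece has been appended. Therefore
$$
\tau(p)=\max_i\big(\tau(p_i)+n-i+1\big).
$$
The vertices $y_{i+1},\dots,y_n$ are records from $y_i$ and from every interior vertex of $p_i$. Hence $\operatorname{rec}(p_i)+n-i\le\operatorname{rec}(p)$. Also $h(y_i)+1\le h(t)$, so the claim follows by induction.

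Apply (9) with a union bound over at most $T^2$ slots and $T$ starting points on each path. For large $C$, some slot is unfinished after $D$ rounds with probability at most $T^{-12}$.

**Recall time.** Suppose all slots are finished, and write (4) as $f=\bar z+Hf$. Then $f-\hat f=H^Df$. By (8), the $t$-th coordinate has magnitude at most $T\|r\|_\infty\gamma_t$. Here $\gamma_t$ is the probability, given the memory, that $W(t,\ell)$ uses more than $D$ shortcuts.

That walk uses exactly one shortcut per record from $t$. For large $C$, (9) therefore gives $\mathbb E\gamma_t^2\le\mathbb E\gamma_t\le T^{-12}$. Using (8) when some slot is unfinished, we obtain
$$
\mathbb E\|\hat f-f\|_\infty^2\le T^2\big(4T^{-12}+T^{-11}\big)\|r\|_\infty^2\le T^{-8}\|r\|_\infty^2.\qquad∎
$$

#### B.1.2 Completing the Proof

Start from $u^{(0)}=0$. In iteration $j$, compute $r=b-(I-B)u^{(j)}$, draw a fresh memory with fresh heights, and set $u^{(j+1)}=u^{(j)}+\hat f$.

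To allow for rounding later, we assume only that, conditional on the earlier iterations,
$$
(\mathbb E\|\hat f-f\|_\infty^2)^{1/2}\le T^{-3}\|r\|_\infty+\xi. \tag{10}
$$
Lemma 2 gives this with $\xi=0$.

Define a deterministic Euclidean norm by
$$
\|r\|_*^2=\|r\|_\pi^2+\theta^{-1}\,\mathbb E\|Rr\|_\pi^2.
$$
Theorem 1 remains true after averaging over the heights. Part 2 gives $\|\delta_s\|_*^2\le2\pi_s$, and hence $\|r\|_\infty\le\|r\|_*\le\sqrt2\,T^{3/2}\|r\|_\infty$. Part 1 removes the cross terms in
$$
\mathbb E\|Rr\|_*^2=\sum_s\|\delta_s\|_*^2\,\mathbb E(Rr)_s^2\le2\,\mathbb E\|Rr\|_\pi^2\le2\theta\|r\|_*^2.
$$

The next residual is $r'=Rr+(I-B)(f-\hat f)$. By Minkowski's inequality and (10),
$$
(\mathbb E\|r'\|_*^2)^{1/2}\le\big(\sqrt{2\theta}+3T^{-3/2}\big)\|r\|_*+3T^{3/2}\xi\le2\sqrt\theta\,\|r\|_*+3T^{3/2}\xi.
$$
The last step uses $\theta\ge2/T$ and $T\ge16$. Now iterate, using $4\theta=8\ell/m\le1/2$ and $\|(I-B)^{-1}\|_\infty\le T$:
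$$
(\mathbb E\|u^{(J)}-u\|_\infty^2)^{1/2}\le T^{5/2}\Big(\sqrt2\,(8\ell/m)^{J/2}\|b\|_\infty+11\xi\Big). \tag{11}
$$
Setting $\xi=0$ proves the theorem. ∎

## C Simulation by a Causal Transformer

> **Theorem 3 (Simulation).** Fix $c\ge1$, let $T$ be sufficiently large, and let $16\ell\le m\le T$.
>
> **Assumption 1:** We have $d\le T$ and $|\beta_t|\le1$. Token $t$ is given $q_t,k_t,w_t,\alpha_tv_t,\beta_t$ as fixed-point numbers of at most $c\log_2T$ bits.
>
> **Assumption 2:** A Transformer alternates causal softmax heads with arbitrary position-wise maps. It stores fixed-point numbers of $O(\log T)$ bits and rounds head outputs to the nearest such number. Its width bounds both the state dimension and the total head dimension in a layer. Its position embeddings may contain random numbers drawn independently of the input.
>
> Then there is a Transformer on the same $T$ tokens, of width $O(m^2(d+\log T))$ and depth $O(\log^2T/\log(m/\ell))$, whose outputs satisfy, for every input,
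> $$\Pr\big[\max_t\|\hat o_t-o_t\|_\infty>T^{-c}\big]\le T^{-c}.$$

### C.1 Proof of Theorem 3

We run $J=O(\log T/\log(m/\ell))$ iterations of Theorem 2, with the same random choices for all $d$ coordinates. Let $\zeta=T^{-O(1)}$ be the fixed-point resolution.

At first, allow unbounded integer parts. By (8), one iteration multiplies the residual by at most $2T+1$, apart from rounding. All numbers therefore stay below $T^{O(\log T)}$.

**Lookups.** To read position $a\le t$, use the query $T(2a,-1)$ and the keys $(i,i^2)$. The logit is $T(a^2-(i-a)^2)$, so the other positions receive total weight at most $T\exp(-T)$. After rounding, the lookup is exact. Reads of the sink are handled locally.

Each slot uses one head to fetch all $m$ slots of its target, and then selects one by a position-wise map. A lookup round is thus one layer of width $O(m^2d)$.

**Residuals.** One lookup moves $k_i$ and $u_i^{(j)}$ to position $i+1$. Give that position the logit $w_t^\top k_i$, and give position $1$ the logit $-\Lambda$, where $\Lambda=T^{2c+2}$. Since $|w_t^\top k_i|\le T^{2c+1}$, this head computes the strictly causal average in (1) to within $\zeta$ for $t\ge2$. Token $1$ needs no average. We obtain the residual to within $O(\zeta)$.

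**First edges.** Token $1$ chooses the sink. A token $t\ge2$ chooses the sink with probability $1-|\beta_t|$. Otherwise it draws an index $i<t$ one binary digit at a time.

To draw a digit, subtract $\Lambda$ from the logit above for every digit of $i$ that disagrees with the digits already drawn. The number of disagreements is an inner product of dimension $2\ell$. Take the next digit of $i$ as the value. The head returns the conditional probability that this digit is $1$, to within $\zeta$, and the token compares it with a stored uniform number. All $m$ samples together take $O(\ell)$ layers of $m$ heads.

Over all iterations, a token needs $O(Jm\ell)=O(m^2\log T)$ random numbers. Each iteration takes $O(\log T)$ layers. This gives the stated width and depth.

**Rounding.** Within one iteration, the sampled edges can be coupled with exact samples so that all agree except with probability $O(Tm\ell\zeta)$. We clip every sampled index to $\{0,\dots,t-1\}$, so (8) holds up to rounding even when the coupling fails.

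Additions and sign changes are exact. Rounding the residual and the $D$ averages changes $\hat f$ by $O(T\zeta)$. With Lemma 2, this gives (10) with $\xi=O(T\zeta)$ once $\zeta$ is a small enough inverse power of $T$.

Now apply (11), Markov's inequality, and a union bound over the $d$ coordinates. For suitable constants in $J$ and $\zeta$, the following hold together with probability at least $1-T^{-c}$:

- the final iterate is within $T^{-c}/2$ of $u$;
- all iterates are bounded by a fixed power of $T$.

On this event, $O(\log T)$ integer bits suffice. A last attention head computes $o_t$ from the final iterate. It takes convex combinations, so it adds at most $\zeta$ to the error. ∎

### C.2 Re-examining the Assumptions

Arbitrary position-wise maps are the convention of [2]. The construction above uses only arithmetic, comparison and selection.

The random numbers can be drawn once. By averaging, for every distribution on inputs there is one deterministic Transformer that succeeds with probability at least $1-T^{-c}$ over the input.

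## D A Conditional Lower Bound on Depth

In a massively parallel computation (MPC), machines alternate between arbitrary local computation and exchanges of messages that fit in their memory. The *one-versus-two-cycle conjecture*, as stated in [2], concerns polynomially many machines, each with memory $O(n^\eta)$ for a fixed $\eta<1$. It asserts that they need $\Omega(\log n)$ rounds to distinguish an $n$-cycle from two $(n/2)$-cycles.

> **Theorem 4 (Depth).** Assume this conjecture. Suppose a Transformer as in Assumption 2 has width $O(T^{1/5})$ and, on every input with $d=2$ and $c=5$ in Assumption 1, computes all outputs of (1) to within $1/3$ with probability at least $2/3$. Then its depth is $\Omega(\log T)$.

### D.1 Proof of Theorem 4

We use [2, Theorem 3.4]. It states that a masked Transformer of depth $L$, whose embedding dimension times number of heads is $O(T^\eta)$, can be evaluated in $O(L)$ MPC rounds by $O(T^2)$ machines of memory $O(T^{\eta'})$, for any fixed $0<\eta<\eta'<1$. Our position-wise updates fit that model as heads attending to their own position. We take $\eta=0.4$ and $\eta'=0.45$.

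Let $n$ be the largest even number with $n(n+2)\le T$. The input graph has $2n$ directed edges. Let $\varphi$ map $(x,y)$ to $(y,x')$, where $x'$ is the other neighbor of $y$. Fix a directed edge $a^*$. The graph has two cycles exactly when $\varphi^{n/2}(a^*)=a^*$.

Create blocks $0,\dots,n/2$, each with one token per directed edge, and pad to length $T$. Use $\alpha_t=1$, $k_i=(i,i^2)$ and $q_t=T(2t,-1)$.

- In block $0$, set $\beta_t=0$. Give $a^*$ the value $1$ in its first coordinate. All other values in the sequence are zero.
- For the token of edge $a$ in block $j\ge1$, set $\beta_t=1$ and $w_t=T(2i,-1)$, where $i$ is the position of $\varphi(a)$ in block $j-1$.

Every attention row that is used lies within $2T\exp(-T)$ of a one-hot row in $\ell_1$. Since $\|(I-B)^{-1}\|_\infty\le T$, the output at $a^*$ in the last block is $\pm\mathbf 1[\varphi^{n/2}(a^*)=a^*]+o(1)$.

Polynomially many machines can prepare these tokens in $O(1)$ rounds by comparing all pairs of edges. We obtain an $O(L)$-round protocol with memory $O(n^{0.9})$. To make it deterministic, take the majority of polynomially many independent copies, and fix their randomness by a union bound over the $2^{O(n\log n)}$ inputs. The conjecture then gives $L=\Omega(\log n)=\Omega(\log T)$. ∎

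## E Kernels Without Normalization

> **Theorem 5 (Polynomial Path Weight).** Let $B$ be strictly lower triangular with $\|(I-|B|)^{-1}\|_\infty\le M=T^c$. Then $(I-B)^{-1}b$ can be computed to within $T^{-c}\|b\|_\infty$, with probability at least $1-T^{-c}$, by $O(\log^2T)$ calls to Theorem 2. Each call is on a diagonal rescaling of $B$ or $|B|$, at inverse-polynomial accuracy.
>
> For $B_{ti}=-\beta_t\exp(w_t^\top k_i)$, Theorem 3 holds with this hypothesis in place of $|\beta_t|\le1$, and with its depth multiplied by $O(\log^2T)$.

### E.1 Proof of Theorem 5

The idea of finding a scaling while repeatedly halving a diagonal shift is from [14].

Let $A=|B|$ and $G_\lambda=((1+\lambda)I-A)^{-1}$ for $0\le\lambda\le2M$. The Neumann series gives $0\le G_\lambda\le G_0$ entrywise and $\|A\|_\infty\le M$. Call $y$ a *$\lambda$-scaling* if all coordinates of $(1+\lambda)y-Ay$ lie in $[1/2,3/2]$. Such a vector satisfies
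$$
\frac1{2(1+\lambda)}\le y_t\le\frac{3M}2.
$$

With $S=\operatorname{diag}(y)$, the matrix $S^{-1}AS/(1+\lambda)$ satisfies (2), and the entries of $S$ have polynomially bounded ratios. Given a $\lambda$-scaling, one call to Theorem 2 therefore applies $G_\lambda$ with any prescribed inverse-polynomial error and failure probability.

**Starting.** For $\lambda=2M$, the vector $\mathbf 1/(1+\lambda)$ is a $\lambda$-scaling.

**Halving.** Let $y^*=G_0\mathbf 1$, so that $1\le y_t^*\le M$. From $((1+\lambda)I-A)y^*\ge\lambda y^*$ we get $\lambda G_\lambda y^*\le y^*$. Hence the map
$$
x\mapsto G_\lambda(\mathbf 1+\lambda x/2)
$$
contracts by $1/2$ in the norm $\max_t|x_t|/y_t^*$. Its fixed point is $G_{\lambda/2}\mathbf 1$.

Start from zero and apply this map $O(\log M)$ times, each with error at most $1/(32M^2)$. The result is within $1/(8M)$ of the fixed point in every coordinate. Since $\|(1+\lambda/2)I-A\|_\infty\le3M$, it is a $(\lambda/2)$-scaling.

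**Finishing.** After $O(\log M)$ halvings we have $\lambda\le1/(3M)$. Then $(y-Ay)_t\ge1/2-\lambda y_t\ge0$, so $S^{-1}BS$ satisfies (2). One more call solves the original system. A union bound over the $O(\log^2M)$ calls proves the first claim.

**The exponential kernel.** Each rescaled row is a softmax row with keys $(k_i,\ln y_i)$ and query $(w_t,1)$, multiplied by a gate $\beta_t'$ of known sign with $|\beta_t'|\le1$. If $\beta_t=0$, the gate is zero. Otherwise, use the shifted positions of Appendix C with logits
$$
w_t^\top k_i+\ln y_i+\ln\frac{|\beta_t|}{(1+\lambda)y_t},
$$
taking $\lambda=0$ in the last call. Give position $1$ the logit $0$. The attention weight on position $1$ is then $1/(1+|\beta_t'|)$, which determines the gate.

Rounding the logarithms and the gate, and clipping the gate to $[-1,1]$, changes the matrix by $O(\zeta)$ in norm. It therefore changes the inverse by $O(T^2\zeta)$. Each call is thus implemented by the construction of Theorem 3, and all steps between calls are position-wise. ∎
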